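# EXACT PENALTY FOR ONE EQUALITY CONSTRAINT AND THE TOTAL PERSISTENCE OF THE OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function bounded from below on a Banach space. We minimize $f$ subject to one scalar constraint $g(x)=c$ and ask what $f$ alone guarantees about the penalty $f+\lambda|g-c|$. For a real number $T\le\sup f$, consider the right-hand sides $c$ at which the constrained infimum is less than $T$ and differs from the penalized infimum. We prove that the supremum, over all continuous $g$, of the measure of this set equals $2\lambda^{-1}\int_{-\infty}^T N_f(t)\,dt$, where $N_f(t)$ is the number of connected components of $\{f<t\}$. We deduce stability theorems in which the Palais–Smale and noncriticality assumptions are imposed on a coercive objective function instead of the constraint function. For a coercive $f\in C^r(\mathbb R^n)$ and $0<p\le1$, the penalty $|g-c|^p$ is exact for every continuous $g$ and almost every feasible $c$ if $r>pn$. This can fail if $r<pn$.

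*2020 Mathematics Subject Classification*: 90C26, 90C31, 49J52, 55N31.

*Key words and phrases*: Calmness, Exact penalty, Palais–Smale condition, Sublevel set, Total persistence.

## 1. INTRODUCTION

Exact penalization, which goes back to Eremin [10] and Zangwill [17], replaces a constrained minimization problem by a single unconstrained one. We study it for the problem

$$(P_c)\qquad f(x)\to\min\ \text{ subject to } g(x)=c,$$

where $f,g$ are real functions on a Banach space $X$. The associated unconstrained problems are

$$(P_{\lambda,c})\qquad f(x)+\lambda|g(x)-c|\to\min,\quad x\in X.$$

We call the coefficient $\lambda>0$ exact at $c$ if the two problems have the same infimum. The existence of such a coefficient amounts to calmness of the problem; see [4, 8, 11].

Zaslavski [18, 19] obtained exact penalty for $(P_c)$ from two hypotheses on the constraint function. The first is a Palais–Smale condition. The second excludes critical points of $g$, from the whole feasible set in [18] and essentially from the solution set in [19]. The objective function needs only a Lipschitz condition and a growth condition. It is also shown in [19] that the property survives perturbations of $f$, $g$ and $c$.

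We ask whether the roles of the two functions can be exchanged. *For which objective functions is a large coefficient exact at most right-hand sides, whatever the continuous constraint function may be? How large must it be?*

Three kinds of results on typical right-hand sides are known.

- For inequality constraints, Clarke [5], [6, Section 6.4] derived calmness almost everywhere from the monotonicity of the value function.
- For general constraints, Burke [4] proved calmness on a dense set.
- For equality constraints, calmness almost everywhere follows when a Sard theorem is available for $g$, for example when $g$ is $n$ times continuously differentiable on $\mathbb R^n$ and $f$ is locally Lipschitz and coercive. Sard's theorem fails at lower smoothness [15], and on a Hilbert space it fails even for polynomials [1].

Our main result, Theorem 2.1, answers the question by an identity. Let $f$ be continuous and bounded from below and let $T\le \sup f$. Among the right-hand sides with optimal value below $T$, the worst-case measure of those at which $\lambda$ is not exact equals $2P(f,T)/\lambda$. Here $P(f,T)$ is the integral, up to the level $T$, of the number of components of the sublevel sets of $f$. In applied topology this quantity is the total persistence in degree zero [7, 13, 14], truncated at $T$. It is a relative of Kronrod's linear variation [12]. Theorem 2.2 determines the worst-case measure within a factor of two for every increasing homeomorphism of $[0,\infty)$ used as the penalty term.

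We give three applications to coercive objective functions. In Theorem 2.3 the objective function satisfies the Palais–Smale condition. Away from its critical values, the exceptional set then has measure $O(1/\lambda)$, uniformly over small Lipschitz perturbations of $f$ and over all continuous $g$. In Theorem 2.4 we assume in addition that, on bounded sets, $f$ is Lipschitz and $g'$ is uniformly continuous. We obtain the conclusion of [19, Theorem 2.1] at almost every $c$ whose optimal value is not critical for $f$, with no compactness or nondegeneracy assumption on $g$. Theorem 2.5 finds the critical smoothness of $f$ on $\mathbb R^n$. For the linear penalty, smoothness of $f$ of order greater than $n$ can replace all smoothness of $g$, while smoothness of both functions of order less than $n$ is not enough. We do not treat the borderline order.

Section 2 contains the statements and Section 3 the auxiliary results. The theorems are proved in Sections 4–6.

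## 2. THE MAIN RESULTS

Let $X\neq\{0\}$ be a real Banach space and $C(X)$ the set of continuous real functions on $X$. The closed ball with center $x$ and radius $\rho$ is denoted by $B(x,\rho)$, and Lebesgue outer measure on $\mathbb R$ by $\operatorname{mes}$.

Let $f\in C(X)$ be bounded from below and let $g\in C(X)$. Put

$$(2.1)\qquad v(c)=v_{f,g}(c)=\inf\{f(x):g(x)=c\},$$

with $\inf\emptyset=\infty$. A *penalty term* is an increasing homeomorphism $\omega$ of $[0,\infty)$. It is *exact* at $c\in g(X)$ if

$$(2.2)\qquad \inf\{f(x)+\omega(|g(x)-c|):x\in X\}=v(c).$$

For $T\in\mathbb R$ set

$$E_\omega(f,g,T)=\{c\in\mathbb R:\ v(c)<T \text{ and } \omega \text{ is not exact at } c\}.$$

When $\omega(s)=\lambda s$ we write $E_\lambda(f,g,T)$.

**Remark 2.1.** Suppose that $\lambda$ is exact at $c$, that $\mu\ge\lambda+1$ and that $f(x)+\mu|g(x)-c|\le v(c)+\delta$. Then $|g(x)-c|\le\delta$ and $f(x)\le v(c)+\delta$. Hence $(P_{\mu,c})$ and $(P_c)$ have the same solutions. If the sets $\{f\le t\}$ are compact, it also follows that $x$ is close to a solution of $(P_c)$ when $\delta$ is small.

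Let $N_f(t)\in\{0,1,\dots,\infty\}$ be the number of connected components of $\{f<t\}$. This is a Borel function of $t$ by Lemma 3.3. Set

$$(2.3)\qquad P(f,T)=\int_{-\infty}^T N_f(t)\,dt.$$

**Theorem 2.1.** *Let $f\in C(X)$ be bounded from below, let $T\le\sup f$ be a real number and let $\lambda>0$. Then*

$$(2.4)\qquad \sup_{g\in C(X)}\operatorname{mes}E_\lambda(f,g,T)=\frac{2P(f,T)}{\lambda},$$

*where both sides may be infinite. The supremum does not change if $g$ is required to be, near each point, a $C^\infty$ function of $f$. The inequality $\le$ holds for every real $T$.*

Suppose that $0<P(f,T)<\infty$ in (2.4). Then $2P(f,T)/\epsilon$ is the least coefficient for which the exceptional set has measure at most $\epsilon$ for every continuous $g$. If $P(f,T)=\infty$, there is no such coefficient. If $P(f,T)$ is finite for all $T$, then for every $g\in C(X)$ an exact coefficient exists at almost every $c\in g(X)$. For a quasiconvex $f$ and $T>\inf f$ we have $P(f,T)=T-\inf f$.

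A finite family of pairs $(y_i,t_i)\in X\times\mathbb R$ is a *separated system below $T$* if $f(y_i)<t_i\le T$ for all $i$ and, for $i\ne j$, no component of $\{f<\min\{t_i,t_j\}\}$ contains both $y_i$ and $y_j$. Put

$$(2.5)\qquad V_\omega(f,T)=\sup\sum_i\omega^{-1}(t_i-f(y_i)),$$

where the supremum is over all such systems.

**Theorem 2.2.** *Let $f$ and $T\le \sup f$ be as in Theorem 2.1 and let $\omega$ be a penalty term. Then*

$$V_\omega(f,T)\le\sup_{g\in C(X)}\operatorname{mes}E_\omega(f,g,T)\le 2V_\omega(f,T).$$

*The second inequality holds for every real $T$.*

For the next two theorems we use the setting of [19]. For a locally Lipschitz function $f_0$, let $f_0^0(x,h)$ be Clarke's generalized directional derivative [6] and put

$$\Xi_{f_0}(x)=\inf\{f_0^0(x,h):\|h\|\le1\}.$$

This function is nonpositive and upper semicontinuous. Its zeros are the *critical points* of $f_0$, and their images under $f_0$ are the *critical values*. Condition (P-S) means that every sequence $\{x_k\}$ with $\{f_0(x_k)\}$ bounded and $\Xi_{f_0}(x_k)\to0$ has a norm convergent subsequence. The limit of this subsequence is then a critical point.

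Fix an increasing function $\phi:[0,\infty)\to\mathbb R$ which tends to infinity. Let $\mathcal U(h,M_0,M_1,M_2)$ consist of those $u\in C(X)$ for which, on $B(0,M_0)$, the difference $u-h$ is at most $M_1$ in absolute value and is Lipschitz with constant $M_2$. Let $\mathcal U_\phi(h,M_0,M_1,M_2)$ consist of its members with $u(x)\ge\phi(\|x\|)$ on $X$. We use the following assumption:

(A) $f_0$ is locally Lipschitz, satisfies (P-S), and $f_0(x)\ge\phi(\|x\|)$ for all $x\in X$.

**Theorem 2.3.** *Suppose that (A) holds, that $a<b$ and that $[a,b]$ contains no critical value of $f_0$. Let $\bar M>2$ satisfy $\phi(\bar M-2)>b+1$. Then there exist $\alpha,C>0$ such that for each $f\in\mathcal U_\phi(f_0,\bar M,\alpha,\alpha)$, each $g\in C(X)$ and each $\lambda>0$,*

$$\operatorname{mes}\{c\in E_\lambda(f,g,b):v_{f,g}(c)\ge a\}\le C/\lambda .$$

**Theorem 2.4.** *Suppose that (A) holds and that $f_0$ is Lipschitz on bounded sets. Let $g_0:X\to\mathbb R$ have a Fréchet derivative which is uniformly continuous on bounded sets. Then for almost every $c_0\in g_0(X)$, either $v_0=v_{f_0,g_0}(c_0)$ is a critical value of $f_0$ or the following assertion holds.*

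(S) *Let $M>0$, $\bar M>2$ and $\phi(\bar M-2)>v_0+1$. There exist $\alpha,\lambda_0>0$, and for each $\epsilon>0$ a number $\delta\in(0,\epsilon)$, such that whenever*

$$(2.6)\qquad |c-c_0|\le\alpha,\quad f\in\mathcal U_\phi(f_0,\bar M,\alpha,M),\quad g\in\mathcal U(g_0,\bar M,\alpha,\alpha),$$

$$(2.7)\qquad \lambda\ge\lambda_0,\quad f(x)+\lambda|g(x)-c|\le\inf(f+\lambda|g-c|)+\delta,$$

*there is $y\in g^{-1}(c)$ with $\|y-x\|\le\epsilon$ and $f(y)\le f(x)+\lambda|g(x)-c|$.*

**Remark 2.2.** In any Banach space, $f_0(x)=\|x\|$ satisfies (A) with $\phi(t)=t$, and its only critical value is $0$. For this objective function (S) therefore holds at almost every $c_0\in g_0(X)$.

**Remark 2.3.** Theorem 2.4 fails for Lipschitz $g_0$. Take $X=\mathbb R$, $f_0(x)=|x|$ and $g_0(x)=\int_0^x\mathbf 1_A$, where the measurable set $A$ and its complement meet every interval in positive measure. Then $v=|g_0^{-1}|$ is not Lipschitz on any interval. But (S) would make $\lambda_0$ exact at all $c$ near $c_0$, and so make $v$ Lipschitz there.

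Write $r>0$ as $k+\sigma$, with an integer $k\ge0$ and $0<\sigma\le1$. By $C^r(\mathbb R^n)$ we mean the functions whose derivatives of order $k$ are locally Hölder with exponent $\sigma$. A function is *coercive* if it tends to $\infty$ as $\|x\|\to\infty$.

**Theorem 2.5.** *Let $X=\mathbb R^n$, $r>0$, $0<p\le1$ and $\omega_\lambda(s)=\lambda s^p$.*

(1) *If $r>pn$ and $f\in C^r(\mathbb R^n)$ is coercive, then for each $T$ there is $C>0$ such that*

$$\operatorname{mes}E_{\omega_\lambda}(f,g,T)\le C\lambda^{-1/p}\quad\text{for all } g\in C(X),\ \lambda>0 .$$

*In particular, at almost every $c\in g(X)$ some $\omega_\lambda$ is exact.*

(2) *If $r<pn$ and $0<r'<n$, then there exist a coercive $f\in C^r(\mathbb R^n)$ and $g\in C^{r'}(\mathbb R^n)$ with $g(X)=[0,1]$ such that no $\omega_\lambda$ is exact at any irrational $c\in[0,1]$.*

Remark 6.1 shows that with two equality constraints even a strongly convex quadratic objective function does not ensure exactness almost everywhere.

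## 3. AUXILIARY RESULTS

In this section $f\in C(X)$ is bounded from below and $T\in\mathbb R$. Each component of $\{f<t\}$ is open and path connected, and $f=t$ on its boundary.

The first lemma is a classical one-sided covering lemma, usually attributed to Sierpiński.

**Lemma 3.1.** *Let $E\subset\mathbb R$ and $0\le s<\operatorname{mes}E$, and let a number $a(c)<c$ be given for each $c\in E$. Then there are $c_1,\dots,c_m\in E$ such that the intervals $[a(c_i),c_i]$ are pairwise disjoint and have total length greater than $s$.*

*Proof.* The sets $E_k=\{c\in E:|c|\le k,\ c-a(c)>1/k\}$ increase to $E$. Choose $k$ and $\eta>0$ with $\operatorname{mes}E_k>s+(2k^2+1)\eta$, and put $F_1=E_k$. As long as $F_i\ne\emptyset$, pick $c_i\in F_i$ with $c_i>\sup F_i-\eta$ and put $F_{i+1}=F_i\cap(-\infty,a(c_i))$.

Since $c_{i+1}<a(c_i)<c_i-1/k$, the intervals are disjoint and the process stops after at most $2k^2+1$ steps. The intervals $[a(c_i),c_i+\eta]$ cover $E_k$, which gives the estimate. ■

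**Proposition 3.1.** *Let $g\in C(X)$, $E\subset E_\omega(f,g,T)$ and $0\le 2s<\operatorname{mes}E$. Then there is a separated system $(y_i,t_i)$ below $T$, with all $t_i\in v(E)$, such that $\sum_i\omega^{-1}(t_i-f(y_i))>s$.*

*Proof.* For each $c\in E$ choose $y(c)$ with

$$(3.1)\qquad f(y(c))+\omega(|g(y(c))-c|)<v(c).$$

By (2.1), $g(y(c))\neq c$. Replacing $g,E$ by $-g,-E$ if necessary, we may assume that $\{c\in E:g(y(c))<c\}$ has outer measure greater than $s$. Apply Lemma 3.1 to this set with $a(c)=g(y(c))$, and put $y_i=y(c_i)$ and $t_i=v(c_i)$. By (3.1),

$$\sum_i\omega^{-1}(t_i-f(y_i))>\sum_i(c_i-g(y_i))>s.$$

Let $c_j<c_i$. Since the intervals are disjoint, $g(y_j)<c_j<g(y_i)$. Every connected set containing $y_i$ and $y_j$ therefore contains a point $x$ with $g(x)=c_j$, and at this point $f(x)\ge t_j$. Hence the system is separated. ■

The next lemma is the elder rule of persistent homology. Let $y_1,\dots,y_m$ be distinct points with $f(y_1)\le\dots\le f(y_m)<T$. Let $\tau_j$ be the largest $t\le T$ such that no component of $\{f<t\}$ contains $y_j$ together with some $y_i$, $i<j$. The largest such $t$ exists, because a path in $\{f<t\}$ lies in $\{f<t'\}$ for some $t'<t$. Put

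$$(3.2)\qquad d_j=\tau_j-f(y_j)\ge0.$$

**Lemma 3.2.** *The pairs $(y_j,\tau_j)$ with $d_j>0$ form a separated system below $T$. For $\delta\ge0$ let $n_\delta(t)$ be the number of components of $\{f<t\}$ containing some $y_i$ with $f(y_i)+\delta<t$. Then*

$$(3.3)\qquad \int_{-\infty}^T n_\delta(t)\,dt=\sum_j(d_j-\delta)_+ .$$

*Proof.* The first assertion follows from the definition of $\tau_j$. For $t\le T$, assign to each component counted by $n_\delta(t)$ the least index of a point $y_j$ in it. This is a bijection onto $\{j:f(y_j)+\delta<t\le\tau_j\}$. Integration gives (3.3). ■

**Lemma 3.3.** *The function $N_f$ is Borel. If $(y_i,t_i)$ is a nonempty separated system below $T$ with all $t_i\ge a$, then*

$$(3.4)\qquad \sum_i(t_i-f(y_i))\le\int_{\inf f}^T N_f(\max\{t,a\})\,dt.$$

*The supremum of $\sum_i(t_i-f(y_i))$ over all separated systems below $T$ is $P(f,T)$.*

*Proof.* If $N_f(t)\ge k$, choose $k$ points in distinct components of $\{f<t\}$. They lie in distinct components of $\{f<s\}$ for all $s$ in some interval $(t',t]$. Thus $\{N_f\ge k\}$ is a union of intervals of this form, and hence of countably many of them. So $N_f$ is Borel. Moreover, the points chosen for these countably many intervals, for all $k$, form a countable set $Z$ which meets $N_f(t)$ components of $\{f<t\}$ for every $t$.

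For fixed $t$, the points $y_i$ with $f(y_i)<t<t_i$ lie in distinct components of $\{f<\max\{t,a\}\}$. Integrating their number gives (3.4). Taking $a=\inf f$, we see that the supremum is at most $P(f,T)$.

For the reverse inequality, exhaust $Z\cap\{f<T\}$ by increasing finite sets, apply Lemma 3.2 with $\delta=0$ to each of them, and use monotone convergence. ■

We shall also use Ekeland's variational principle [9] in the following form. Let $\Psi$ be continuous and bounded from below on a closed set $D\subset X$, let $x\in D$ and let $\alpha>0$. Then there is $y\in D$ such that

$$(3.5)\qquad \Psi(y)+\alpha\|y-x\|\le\Psi(x),\qquad \Psi(z)\ge\Psi(y)-\alpha\|z-y\|\ \text{ for all } z\in D.$$

## 4. PROOF OF THEOREMS 2.1 AND 2.2

Proposition 3.1 gives $\operatorname{mes}E_\omega(f,g,T)\le2V_\omega(f,T)$ for every $g\in C(X)$ and every real $T$. By Lemma 3.3, $V_\omega(f,T)=P(f,T)/\lambda$ when $\omega(s)=\lambda s$. This proves both upper bounds.

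One construction gives both lower bounds. Let $T\le\sup f$, and let $\psi$ be $\omega^{-1}$ extended by zero to the negative half-line. Fix a nonempty separated system $(y_i,t_i)$, $i=1,\dots,m$, below $T$. A small decrease of the $t_i$ preserves separation and changes the sum in (2.5) arbitrarily little. We may therefore assume that

$$t_1<\dots<t_m<T.$$

Put $\ell_i=t_i-f(y_i)$, and let $\epsilon>0$ be smaller than all the numbers $\ell_i$ and $t_{i+1}-t_i$.

Let $U_i$ be the component of $\{f<t_i\}$ containing $y_i$, and let $U_{m+1}=X$. For $i<j$, either $U_i\subset U_j$ or $U_i\cap U_j=\emptyset$. By separation,

$$(4.1)\qquad y_j\notin U_i\quad\text{for } i<j\le m.$$

For $i\le m$ denote by $i^+$ the least $j>i$ with $U_i\subset U_j$. We proceed in four steps.

**Step 1.** We arrange intervals on the real line. A *block* is a compact interval, possibly a single point, which may be translated together with everything marked in it. Each block has a *height*. Initially there are $m+1$ blocks $A_1,\dots,A_{m+1}$, and $A_j$ consists of one marked point $c_j$. The heights are $h_j=f(y_j)$ for $j\le m$, and $h_{m+1}=T$.

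At stage $i=1,\dots,m$ put $j=i^+$ and lay end to end, from left to right,

$$G_i,\quad A_i,\quad R_i,\quad G_i',\quad A_j .$$

Here $G_i,R_i,G_i'$ are open intervals, possibly empty, which we call the *gaps of stage $i$*. In terms of the current heights their lengths are

$$(4.2)\qquad |G_i|=\psi(t_i-\epsilon-h_i),\quad |R_i|=\psi(t_i-\epsilon-f(y_i)),\quad |G_i'|=\psi(t_i-\epsilon-h_j).$$

Call the resulting closed interval $J_i$. It becomes the new block $A_j$, with the new height $h_j=t_i$, and $A_i$ ceases to be a separate block. Since $i^+>i$, both blocks needed at stage $i$ are available.

After stage $m$ one block remains. Placing it on $\mathbb R$ fixes all the points $c_j$, the intervals $J_i$ and the gaps. The right endpoint of $A_j$ is always $c_j$, and $c_i,c_{i^+}\in J_i$. Since all $|R_i|$ are positive, blocks which exist at the same moment occupy disjoint intervals. Consequently:

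(4.3) The gaps are pairwise disjoint and contain none of the points $c_k$. A gap of stage $i$ lies in $J_i$ and does not meet $J_k$ for $k<i$.

**Step 2.** We define $g$. Choose $\gamma_i\in C^\infty(\mathbb R)$ such that

$$\gamma_i=c_i\ \text{ on } (-\infty,t_i-\epsilon],\qquad \gamma_i=c_{i^+}\ \text{ on } [t_i-\epsilon/2,\infty),\qquad \gamma_i(\mathbb R)=J_i,$$

and set

$$g(x)=c_{m+1}+\sum_{i=1}^m\mathbf 1_{U_i}(x)\,\big(\gamma_i(f(x))-c_{i^+}\big).$$

Since $f=t_i$ on $\partial U_i$, the $i$th summand vanishes near $\partial U_i$. Hence $g$ is locally a $C^\infty$ function of $f$.

Let $i(x)$ be the least $i$ with $x\in U_i$. If $i(x)=m+1$, then $g(x)=c_{m+1}$. Let $i=i(x)\le m$. The indices $j$ with $x\in U_j$ are $i,i^+,(i^+)^+,\dots,m+1$, and $f(x)<t_j-\epsilon$ for $i<j\le m$. The sum therefore telescopes:

$$(4.4)\qquad g(x)=\gamma_{i(x)}(f(x))\quad\text{if } i(x)\le m.$$

**Step 3.** We show that every gap is contained in $E_\omega(f,g,T)$. By (4.1) and (4.4), $g(y_i)=c_i$, so

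$$(4.5)\qquad v(c_i)\le f(y_i),\quad i\le m.$$

Since $t_i<\sup f$, the set $U_i$ has a boundary point. As $U_i$ is connected and contains $y_i$, the function $f$ takes every value of $[t_i-\epsilon,t_i)$ on it. A point $x\in U_i$ with such a value has $i(x)=i$. Hence (4.4) gives

$$(4.6)\qquad v(c)<t_i\quad\text{for all } c\in J_i.$$

By (4.5) and (4.6), at every stage $v$ is bounded above on each block by its height. The only possible exception is the initial block $A_{m+1}$, and the gap attached to it is empty.

Let $c$ lie in a gap of stage $i$, and let $g(x)=c$. By (4.3) and (4.4), the index $k=i(x)$ satisfies $k\le m$, $f(x)>t_k-\epsilon$ and $c\in J_k$. Then $k\ge i$ by (4.3). Together with (4.6) this yields

$$(4.7)\qquad t_i-\epsilon\le v(c)<T.$$

By (4.2), the gap has length $\psi(t_i-\epsilon-h)$ and an endpoint $e$ with $v(e)\le h$. For $R_i$ this is the left endpoint $c_i$, and for $G_i$ and $G_i'$ it is the right endpoint. Therefore

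$$\inf\big(f+\omega(|g-c|)\big)\le v(e)+\omega(|e-c|)<t_i-\epsilon .$$

In view of (4.7), $c\in E_\omega(f,g,T)$.

**Step 4.** We add up the lengths. The gaps $R_i$ alone give

$$\operatorname{mes}E_\omega(f,g,T)\ge\sum_i\psi(\ell_i-\epsilon).$$

Since $\epsilon$ may be arbitrarily small and the system was arbitrary, Theorem 2.2 follows.

Now let $\omega(s)=\lambda s$. Fix $j\le m$, and let $i_1<\dots<i_k$ be the indices $i$ with $i^+=j$, where possibly $k=0$. The successive heights of $A_j$ are $f(y_j),t_{i_1},\dots,t_{i_k}$. Since $\psi(s)\ge s/\lambda$ for all real $s$, (4.2) gives

$$|G'_{i_1}|+\dots+|G'_{i_k}|+|G_j|\ge\lambda^{-1}\big(\ell_j-(k+1)\epsilon\big).$$

Summing over $j$ and adding the gaps $R_j$, we obtain

$$\operatorname{mes}E_\lambda(f,g,T)\ge\lambda^{-1}\Big(2\sum_j\ell_j-3m\epsilon\Big).$$

Let $\epsilon\to0$ and apply Lemma 3.3. This proves Theorem 2.1. ■

## 5. PROOF OF THEOREMS 2.3 AND 2.4

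*Proof of Theorem 2.3.* Let $K$ be the set of critical points $x$ of $f_0$ with $f_0(x)\le b$. It is compact by (A), and $f_0<a$ on $K$. Choose $\eta\in(0,1)$ and open balls $D_1,\dots,D_N$ which cover $K$ and on which $f_0<a-\eta$. There is $\alpha\in(0,\eta)$ such that

$$(5.1)\qquad f_0(y)\le b+\alpha \ \text{ and }\ \Xi_{f_0}(y)\ge-2\alpha\quad\text{imply}\quad y\in D_1\cup\dots\cup D_N.$$

Indeed, otherwise (P-S) would give a point of $K$ outside these balls.

Let $f\in\mathcal U_\phi(f_0,\bar M,\alpha,\alpha)$, let $t\in[a,b]$ and let $U$ be a component of $\{f<t\}$. By the growth condition, $U$ and all $D_j$ lie in $B(0,\bar M-2)$. Apply (3.5) to $f$ on $\overline U$, starting from a point of $U$. The resulting point $y$ satisfies $f(y)<t$, so $y\in U$. Hence

$$f_0(z)\ge f_0(y)-2\alpha\|z-y\|$$

for all $z$ near $y$, which gives $\Xi_{f_0}(y)\ge-2\alpha$. By (5.1), $y\in D_j$ for some $j$. Since $f<a\le t$ on the connected set $D_j$, we have $D_j\subset U$.

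Thus $N_f(t)\le N$ for $t\in[a,b]$. By Proposition 3.1 and (3.4), the set in the theorem has measure at most $2N|b-\phi(0)|/\lambda$. ■

*Proof of Theorem 2.4.* By (P-S), the set of critical values of $f_0$ is closed. Its complement is a countable union of intervals $[a,b)$ such that $[a,b]$ contains no critical value. Apply Theorem 2.3 to each of them with $f=f_0$, $g=g_0$, and let $\lambda\to\infty$. We find that for almost every $c_0\in g_0(X)$ with noncritical $v_0$, some coefficient $\mu$ is exact at $c_0$. We prove (S) for every such $c_0$.

**Step 1.** We show that there is $\eta\in(0,1)$ such that

$$(5.2)\qquad f_0(x)\le v_0+\eta\ \text{ and }\ |g_0(x)-c_0|\le\eta\quad\text{imply}\quad\|g_0'(x)\|>3\eta.$$

Otherwise, let $x_k$ violate (5.2) with $\eta=1/k$. This sequence is bounded. The function $\Psi=f_0+\mu|g_0-c_0|$ has infimum $v_0$, and $\Psi(x_k)\le v_0+(1+\mu)/k$. In particular, $f_0(x_k)\to v_0$.

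By (3.5) there are $y_k$ with $\|y_k-x_k\|\le(1+\mu)k^{-1/2}$ and

$$f_0(z)-f_0(y_k)\ge-\mu|g_0(z)-g_0(y_k)|-k^{-1/2}\|z-y_k\|,\quad z\in X.$$

Hence $\Xi_{f_0}(y_k)\ge-\mu\|g_0'(y_k)\|-k^{-1/2}$. Uniform continuity on bounded sets gives $g_0'(y_k)\to0$ and $f_0(y_k)\to v_0$. By (P-S), $v_0$ is a critical value, a contradiction.

**Step 2.** We restore feasibility. Let $L=1+M+L_0$, where $L_0$ is a Lipschitz constant of $f_0$ on $B(0,\bar M)$. Choose $\rho\in(0,\eta/(4L)]$ so that $\|g_0'(z)-g_0'(x)\|\le\eta$ whenever $x,z\in B(0,\bar M)$ and $\|z-x\|\le\rho$. Put $\alpha=\eta\rho/4\le\eta/16$ and assume (2.6). We claim:

(5.3) If $f_0(x)\le v_0+\eta$ and $|g(x)-c|\le\eta\rho$, then there is $y\in B(0,\bar M)$ with $g(y)=c$ and $\|y-x\|\le|g(x)-c|/\eta$.

Indeed, $\|x\|\le\bar M-2$ and $|g_0(x)-c_0|\le\eta\rho+2\alpha\le\eta$. By (5.2) there is a unit vector $h$ with $g_0'(x)h>3\eta$. Then $g_0'(x+sh)h\ge2\eta$ for $|s|\le\rho$. By (2.6), the function $s\mapsto g(x+sh)-\eta s$ is nondecreasing on $[-\rho,\rho]$. The intermediate value theorem gives (5.3).

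**Step 3.** We verify (S). Choose $x_0\in g_0^{-1}(c_0)$ with $f_0(x_0)\le v_0+\alpha$. Applying (5.3) to $x_0$, we get

$$(5.4)\qquad v_{f,g}(c)\le v_0+2\alpha+L\rho\le v_0+\eta/2.$$

Set

$$\lambda_0=\max\Big\{\frac{v_0+1-\phi(0)}{\eta\rho},\ \frac{L+1}{\eta}\Big\},\qquad \delta=\min\{\epsilon/2,\ \eta/4\}.$$

If (2.7) holds, then $f(x)+\lambda|g(x)-c|\le v_0+3\eta/4$ by (5.4). Hence $\|x\|\le\bar M-2$, $f_0(x)\le v_0+\eta$ and $|g(x)-c|\le\eta\rho$. The point $y$ given by (5.3) satisfies

$$f(y)+\|y-x\|\le f(x)+(L+1)\|y-x\|\le f(x)+\lambda|g(x)-c|\le f(y)+\delta .$$

Both conclusions of (S) follow. ■

## 6. PROOF OF THEOREM 2.5

*Proof of assertion (1).* We may assume that $D=T-\inf f>0$. Put $q=1/p$, so that $q\ge1$ and $q>n/r$. By Theorem 2.2 it suffices to bound $\sum_i\ell_i^q$, where $\ell_i=t_i-f(y_i)$, uniformly over separated systems below $T$.

Order the points of the system by increasing values of $f$ and define $d_j$ by (3.2). The points $y_i$ with $f(y_i)+\delta<t<t_i$ lie in distinct components of $\{f<t\}$. So (3.3) gives

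$$\sum_i(\ell_i-\delta)_+\le\sum_j(d_j-\delta)_+,\qquad\delta\ge0.$$

If $q=1$, take $\delta=0$. If $q>1$, integrate against $q(q-1)\delta^{q-2}\,d\delta$. In both cases

$$(6.1)\qquad \sum_i\ell_i^q\le\sum_jd_j^q=q\int_0^D\delta^{q-1}\,\#\{j:d_j>\delta\}\,d\delta .$$

Since $q>n/r$, it remains to prove that

$$(6.2)\qquad \#\{j:d_j>\delta\}\le C_0\delta^{-n/r},\qquad 0<\delta\le D,$$

with $C_0$ independent of the system. Estimates of this kind are known [3, 7, 16]. We include a proof by Yomdin's method of polynomial approximation [16].

By Taylor's formula, the bounded set $\{f<T\}$ is covered by at most $C_1\delta^{-n/r}$ closed cubes $Q$, on each of which $|f-\pi|\le\delta/4$ for some polynomial $\pi$ of degree less than $r$. Fix such $Q$ and $\pi$, and let $Z$ be the set of local minimizers of $\pi|_Q$.

After rescaling $Q$, the set $Z$ is a fibre of a semialgebraic family parametrized by the coefficients of $\pi$. The fibres of such a family have a uniformly bounded number of components [2, Section 9.3]. So $Z$ has at most $C_2=C_2(n,r)$ components. A function on $Q$ has at most countably many local minimum values, and therefore $\pi$ is constant on each component of $Z$.

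For $y_j\in Q$ let $\Gamma_j$ be the component of $y_j$ in $\{x\in Q:\pi(x)\le\pi(y_j)\}$. This compact semialgebraic set has finitely many components, so a minimizer $z_j$ of $\pi$ on $\Gamma_j$ belongs to $Z$.

Suppose that $y_i,y_j\in Q$, that $i<j$, and that $z_i,z_j$ lie in the same component $Z'$ of $Z$. Then $\Gamma_i\cup Z'\cup\Gamma_j$ is connected, contains $y_i$ and $y_j$, and $f\le f(y_j)+\delta/2$ on it. Hence $d_j\le\delta/2$. It follows that $Q$ contains at most $C_2$ points $y_j$ with $d_j>\delta$. This proves (6.2). ■

*Proof of assertion (2).* We use a self-similar construction in the manner of Whitney [15]. Put $N=2^n$. Since $r<pn$ and $r'<n$, we can choose $\kappa\in(0,1/2)$ and $\beta$ with

$$(6.3)\qquad N^{-p}<\beta<\kappa^r,\qquad N^{-1}<\kappa^{r'}.$$

Place $N$ disjoint closed cubes $Q_0,\dots,Q_{N-1}$ of side $\kappa$, parallel to $Q=[0,1]^n$, in the interior of $Q$. Let $S_j$ be the homothety with ratio $\kappa$ which maps $Q$ onto $Q_j$. For a word $w=w_1\dots w_k$ in the letters $0,\dots,N-1$ put $S_w=S_{w_1}\circ\dots\circ S_{w_k}$ and $Q_w=S_w(Q)$. The empty word corresponds to $Q$.

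Choose $C^\infty$ functions $\zeta,\chi:\mathbb R^n\to[0,1]$ as follows. The function $\zeta$ is supported in $Q$ and equals $1$ near $\bigcup_jQ_j$. The function $\chi$ equals $1$ on $Q$, and the sets $S_j(\operatorname{supp}\chi)$ are pairwise disjoint and contained in $\{\zeta=1\}$. Let $\theta\ge0$ be a coercive $C^\infty$ function vanishing on $Q$. Define

$$g=\sum_{k\ge1}N^{-k}\sum_{|w|=k}w_k\,\chi\circ S_w^{-1},\qquad f=\theta-\sum_{k\ge1}\beta^k\sum_{|w|=k,\ w_k=0}\zeta\circ S_w^{-1}.$$

The supports in each inner sum are disjoint. So the $k$th term of the first series has $C^{r'}$ norm $O(N^{-k}\kappa^{-kr'})$, and that of the second has $C^r$ norm $O(\beta^k\kappa^{-kr})$. By (6.3), $g\in C^{r'}$, $f\in C^r$, and $f$ is coercive.

For an infinite word $u$ let $x_u$ be the common point of the cubes $Q_{u_1\dots u_k}$. Then

$$(6.4)\qquad g(x_u)=\sum_ku_kN^{-k},\qquad f(x_u)=-\sum_{k:\,u_k=0}\beta^k.$$

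Outside $Q$ we have $g=0$. For any $x\in Q$ not of the form $x_u$ there is a longest word $w$, of length $k\ge0$, with $x\in Q_w$. At such a point the terms of index at least $k+2$ in $g$ vanish, as do those of index at least $k+1$ in $f$. Hence

$$(6.5)\qquad 0\le g(x)-\sum_{i\le k}w_iN^{-i}<N^{-k},\qquad f(x)\ge-\sum_{i\le k:\,w_i=0}\beta^i.$$

In particular, $g(X)=[0,1]$.

Let $c\in[0,1]$ be irrational, and let $u$ be its sequence of digits in base $N$. If $g(x)=c$, then either $x=x_u$, or (6.5) holds and $w$ is an initial segment of $u$. In both cases $f(x)\ge f(x_u)$. Thus $v(c)=f(x_u)$.

There are arbitrarily large $k$ with $u_k\ne0$. Let $u'$ be obtained by replacing this digit by $0$. By (6.4),

$$(6.6)\qquad f(x_{u'})+\lambda|g(x_{u'})-c|^p\le v(c)-\beta^k+\lambda N^{(1-k)p}.$$

For any fixed $\lambda$, (6.3) shows that the right-hand side is less than $v(c)$ when $k$ is large. So no $\omega_\lambda$ is exact at $c$. ■

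**Remark 6.1.** Take the functions just constructed, with $p=1$ and $r=r'<n$. On $\mathbb R^n\times\mathbb R$, minimize $F(x,z)=\|x\|^2+z^2$, where the norm is Euclidean, subject to

$$g(x)=c_1,\qquad F(x,z)-f(x)=c_2 .$$

Let $c_1\in[0,1]$ be irrational and let $c_2\ge\max_{x\in Q}(\|x\|^2-f(x))$. For every $x\in Q$ the second equation has a solution $z$, and then $F(x,z)=c_2+f(x)$. The optimal value is therefore $c_2+v(c_1)$. By (6.6), no multiple of the sum of the two absolute residuals is an exact penalty, although $P(F,T)$ is finite for all $T$. Thus the restriction to one constraint in Theorem 2.1 cannot be removed.
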